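\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\oi}[2]{\mathopen{]}#1,#2\mathclose{[}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Per}{\operatorname{Per}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title[The Minimaxmax Problem for Narrow Stiffened Plates]
{Asymptotic Solution of the Minimaxmax Problem for Narrow Stiffened Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimization; worst-case optimization; gap function; plates; Saint-Venant principle.}
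\subjclass[2020]{35J40; 49Q10; 74K20; 74P05.}

\begin{document}

\begin{abstract}
A partially hinged plate of width $2\ell$ is stiffened on a prescribed fraction of its area, in order to minimize the worst gap between its free edges. For fixed materials and area fraction, we solve this minimaxmax problem among all measurable reinforcements, up to a relative error $O(\ell)$ as $\ell\to0$. The solution consists of two strips for forces in $L^1$ or in the dual of the energy space, and of tapered strips for forces in $L^p$ with $1<p\le\infty$. The limiting distribution of material along the span is unique. In the same limit, longitudinal strips beat every other fixed periodic truss of locally finite perimeter. For $L^p$ forces, fine diagonal ribs instead multiply the worst gap of the unreinforced plate by a factor of order $1/\ell$. For the stiffening model, this disproves a conjecture of Berchio, Buoso, Gazzola and Zucco on the worst bounded force.
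\end{abstract}

\maketitle

\section{Introduction}

Torsion of the deck is a main concern in the design of footbridges and suspension bridges; see \cite{book}. The usual remedy is a stiffening truss. Its weight is limited and the future loads are unknown, so one would like to find the truss whose worst torsional response is smallest.

Berchio, Buoso, Gazzola and Zucco \cite{BBGZ} turned this question into a \emph{minimaxmax problem}. The deck is the long and narrow partially hinged plate of \cite{FG}. Torsion is measured by the gap between the displacements of the free edges \cite{BBG}. One maximizes the gap along the span and over the forces, and then minimizes over the reinforcements. Two models are proposed in \cite{BBGZ}: the reinforcement either stiffens the plate or weakens the force. Optima are shown to exist in some compact classes of designs, chosen so as to exclude homogenization. The explicit computations of \cite{BBGZ} for reinforced plates concern the second model, where the operator does not depend on the design.

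Particular instances of the problem were then studied, both theoretically and numerically, by Antunes and Gazzola \cite{AG}. Nonhomogeneous densities were compared in \cite{Fal}. Related worst-case problems with obstacles were recently treated in \cite{BFG}, where hints on the optimal shape are drawn, for the second model, from the positivity of the Green function \cite{BF}. We know of no result identifying the optimal value or shape for the stiffening model among all designs. In this model the unknown set enters the leading coefficient of a fourth order operator. Variables do not separate, and minimizing sequences may create anisotropic composites.

In this paper we solve the stiffening problem in the regime $\ell\ll\pi$ for which it was formulated. All measurable sets compete, with no assumption of symmetry, periodicity or regularity. The materials and the area fraction are fixed as $\ell\to0$. We exhibit one simple reinforcement which is optimal up to a relative error $O(\ell)$, so that homogenization can gain no more than this. We then prove that two longitudinal strips beat each fixed periodic truss made of triangles, squares or hexagons. Finally, we show that a badly placed reinforcement can increase the worst gap under $L^p$ forces by a factor of order $1/\ell$.

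Our main tool is a rod model whose error is bounded \emph{uniformly in the reinforcement}. Rod limits for non-periodic materials were obtained through $\Gamma$-convergence in \cite{MV}. Compliance under a given load was optimized for thin torsion rods in \cite{BFLS} and for nonlinear plates in \cite{HRS}. Here the cost is not a compliance, and we need pointwise estimates. We obtain them by combining Toupin's energy approach to the Saint-Venant principle \cite{Tou} with the taut string construction, borrowed from statistics \cite{DK}. The test function for diagonal ribs is the classical one for laminates; see \cite{GC,MT}.

The paper is arranged in the following way. Section~\ref{s2} fixes the setting. In Section~\ref{s3} we describe the best reinforcements, and in Section~\ref{s4} we compare them with other trusses. Sections~\ref{s5} to~\ref{s8} contain the proofs. Section~\ref{s9} lists what remains open.

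\section{Variational Setting and the Minimaxmax Problem}\label{s2}

Let $\Omega=\oi0\pi\times\oi{-\ell}\ell$. Fix the Poisson ratio $\sigma\in\oi01$, the strength $d>0$ of the stiff material, and its area fraction $\rho\in\oi01$. Put
\[
\beta:=1+d,\qquad m:=1+d\rho,\qquad
\D:=\{D\subset\Omega \text{ measurable}:\ |D|\le\rho|\Omega|\},
\]
\[
Q(u,v):=\Delta u\Delta v+(1-\sigma)(2u_{xy}v_{xy}-u_{xx}v_{yy}-u_{yy}v_{xx}).
\]
The space $H^2_*(\Omega)$ of the $H^2$ functions vanishing on the short edges is a Hilbert space for the scalar product $\int_\Omega Q(u,v)$; see \cite[Lemma 4.1]{FG}. Its dual is $H^{-2}_*(\Omega)$. A measurable set $D$ gives the plate the stiffness $a=a_D:=1+d\chi_D$. The displacement $u_{f,D}\in H^2_*(\Omega)$ under a force $f$ is defined by
\begin{equation}\label{state}
\int_\Omega a_D\,Q(u_{f,D},v)=\langle f,v\rangle\qquad\forall v\in H^2_*(\Omega).
\end{equation}
This is the Euler-Lagrange equation of the energy called $\mathbb E_1$ in \cite{BBGZ}. For a class $\F$ of forces, the gap function, the worst gap and the minimaxmax value are
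\begin{gather*}
\GG_{f,D}(z):=u_{f,D}(z,\ell)-u_{f,D}(z,-\ell),\\
\GG^\infty_D:=\sup_{f\in\F}\max_{z\in[0,\pi]}|\GG_{f,D}(z)|,\qquad
\GG^\infty:=\inf_{D\in\D}\GG^\infty_D .
\end{gather*}
We measure the performance of $D$ by the ratio
\[
\RR(D):=\GG^\infty_D/\GG^\infty_\emptyset .
\]

The class $\F$ is either the unit ball $\F_p$ of $L^p(\Omega)$, with $1\le p\le\infty$, or the unit ball $\F_*$ of $H^{-2}_*(\Omega)$. \emph{When $\F=\F_*$ we set $p=1$.} The conjugate exponent of $p$ is $q$. The letters $c,C,\ell_0$ denote positive constants depending only on $\sigma,d,\rho,p$, and the same holds for the constants in $O(\cdot)$. We always assume $\ell\le\ell_0\le1$. A bar denotes the average over a cross section: $\bar v(x):=\frac1{2\ell}\int_{-\ell}^\ell v(x,y)\,dy$.

\section{Best Reinforcements for Narrow Plates}\label{s3}

Let $\K$ be the set of \emph{profiles}, namely of measurable functions $k:\oi0\pi\to[1,\beta]$. The Dirichlet Green function of $-(k\,u')'$ is
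\[
g_k(x,z):=s_k(\min\{x,z\})-\frac{s_k(x)s_k(z)}{s_k(\pi)},\qquad s_k(x):=\int_0^x\frac1k .
\]
We consider the one-dimensional problem
\begin{equation}\label{1d}
j_p:=\min\Big\{J_p(k):k\in\K,\ \int_0^\pi k\le\pi m\Big\},\quad
J_p(k):=\frac{\max_z\|g_k(\cdot,z)\|_{L^q}}{\max_z\|g_1(\cdot,z)\|_{L^q}},
\end{equation}
and we write $\Pi(r):=\min\{\beta,\max\{1,r\}\}$.

\begin{theorem}\label{t1d}
For every $p\in[1,\infty]$, problem \eqref{1d} has a unique solution $k_p^*$. It is Lipschitz continuous and symmetric about $\pi/2$, it attains its minimum at $\pi/2$, and $\int_0^\pi k_p^*=\pi m$. Moreover:
\begin{itemize}
\item[(i)] $k_1^*\equiv m$ and $j_1=1/m$, while $j_p<1/m$ for $p>1$.
\item[(ii)] $k^*_\infty(x)=\Pi\big(\Lambda\sqrt{|1-2x/\pi|}\big)$, with $\Lambda$ fixed by $\int_0^\pi k^*_\infty=\pi m$.
\item[(iii)] Let $p\ge1+d/2$ and $\kappa_A(u):=\Pi\big(\frac12+A(1-u^q)\big)$. There is $A>0$ such that $\int_0^1\kappa_A^2=m\int_0^1\kappa_A$. For any such $A$,
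\[
k_p^*(x)=\kappa_A(u)\quad\text{at}\quad x=\frac\pi2\,\frac{\int_0^u\kappa_A}{\int_0^1\kappa_A},\qquad 0\le u\le1 .
\]
\end{itemize}
\end{theorem}

We realize this profile by laying the stiff material along the free edges:
\[
D_p^*:=\Big\{(x,y)\in\Omega:\ \ell-|y|<\ell\,\frac{k_p^*(x)-1}{d}\Big\}.
\]
This set is open, its area is $\rho|\Omega|$, and $\bar a_{D_p^*}=k_p^*$. In particular, $D_1^*$ consists of two parallel strips. Our main result is the following.

\begin{theorem}\label{main}
Let $\F=\F_p$ with $1\le p\le\infty$, or $\F=\F_*$. For $\ell\le\ell_0$,
\[
\RR(D)\ge j_p-C\ell\quad\forall D\in\D,\qquad\quad \RR(D_p^*)\le j_p+C\ell .
\]
Hence $\GG^\infty=(j_p+O(\ell))\,\GG^\infty_\emptyset$ and $\GG^\infty_{D_p^*}\le(1+C\ell)\,\GG^\infty$. Here
\begin{equation}\label{free}
\GG^\infty_\emptyset=(1+O(\ell))\times
\begin{cases}
\dfrac{\pi\ell}{8(1-\sigma)}\Big(\dfrac{2\pi\ell}{q+1}\Big)^{1/q}&\text{for }\F_p,\\[3mm]
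\dfrac12\sqrt{\dfrac{\pi\ell}{1-\sigma}}&\text{for }\F_*,
\end{cases}
\end{equation}
and the power is read as $1$ if $q=\infty$. Furthermore, if $\ell_n\to0$ and the admissible sets $D_n$ satisfy $\RR(D_n)\to j_p$, then $\bar a_{D_n}\rightharpoonup^* k_p^*$ in $L^\infty(\oi0\pi)$.
\end{theorem}

Let us illustrate this with the data of \cite[Section 7]{BBGZ}, namely $d=2$ and $\rho\approx0.279$. Strips give $1/m\approx0.642$. For $p=\infty$ and $\Lambda\le\beta$, an integration yields
\[
m=\frac{2\Lambda}3+\frac1{3\Lambda^2},\qquad j_\infty=\frac4{3\Lambda}-\frac1{3\Lambda^4},
\]
so that $\Lambda\approx2.237$ and $j_\infty\approx0.583$. The set $D^*_\infty$ is then made of four parabolic wedges issuing from the corners, and the central fifth of the span is left bare. As a check, for $\ell=\pi/150$ and $\sigma=0.2$ the second expression in \eqref{free} is about $0.1434$. The largest gap in \cite[Table 1]{BBGZ} is about $0.1430$.

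\section{Trusses and Harmful Reinforcements}\label{s4}

Theorem~\ref{main} says how much material each part of the span should receive. The local pattern also matters. We measure its distance from a longitudinal pattern by
\[
\omega(D):=\sup_{0<r\le\ell}\ \frac1{|\Omega|}\int_{-\ell}^\ell\int_0^{\pi-r}|\chi_D(x+r,y)-\chi_D(x,y)|\,dx\,dy .
\]

\begin{theorem}\label{rigid}
Under the assumptions of Theorem~\ref{main}, every $D\in\D$ of finite perimeter satisfies
\[
\RR(D)\ge j_p+c\,\frac{\omega(D)^3}{(1+\Per D)^2}-C\ell .
\]
\end{theorem}

By a \emph{periodic truss} we mean a set $E\subset\R\times\oi{-1}1$ which is periodic in $x$, has locally finite perimeter, and fills the fraction $\rho$ of each period. We put $E_\ell:=\Omega\cap\ell E$, for those $\ell$ such that $\Omega$ contains a whole number of periods.

\begin{corollary}\label{periodic}
Let $\F$ be as in Theorem~\ref{main}. If the periodic truss $E$ is not, up to a null set, of the form $\R\times Y$, then
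\[
\liminf_{\ell\to0}\RR(E_\ell)>\frac1m=\lim_{\ell\to0}\RR(D_1^*).
\]
\end{corollary}

Strips also came first in the numerical comparison with triangles, squares and hexagons made in \cite[Section 7]{BBGZ} for the force-weakening model. Corollary~\ref{periodic} is a counterpart of that observation for the stiffening model.

Stiff material may even make things much worse. For $0<\eta\le\ell$ with $\pi/\eta\in\mathbb N$, consider the diagonal ribs
\[
D^\eta:=\{(x,y)\in\Omega:\ (x+y)/\eta\in\mathbb Z+\oi0\rho\},\qquad |D^\eta|=\rho|\Omega| .
\]

\begin{theorem}\label{ribs}
Let $\ell\le\ell_0$ and $b:=\rho(1-\rho)d^2/(\beta m)$. Under the uniform force $f\equiv1$,
\begin{equation}\label{weight}
\Big|\GG_{1,D^\eta}(z)-\frac{b\,\ell}{24}\,z(\pi-z)(\pi-2z)\Big|\le C\ell\Big(\sqrt{\eta/\ell}+\sqrt\ell\Big)\qquad\forall z\in[0,\pi].
\end{equation}
If $\F=\F_p$ with $1\le p\le\infty$, then $\RR(D^\eta)\ge c/\ell$ whenever $\eta\le c\ell$, and $\RR(D)\le C/\ell$ for every measurable $D$. Finally, $|\GG_{y/|y|,D}|\le C\ell^2$ for every measurable $D$.
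\end{theorem}

The ribs couple bending and torsion, so that the deck twists under its own weight. According to \cite[Conjecture 12.2]{BBGZ}, the worst forces in $\F_\infty$ should be $\pm y/|y|$ for every $D$. For equation \eqref{state} this is false: when $\ell$ and $\eta/\ell$ are small, the constant force produces on $D^\eta$ a gap larger by a factor at least $c/\ell$.

\section{Proof of Theorem \ref{t1d}}\label{s5}

We use two standard facts. The first is Danskin's theorem \cite{Dan}: if $\Phi(\eps,z)$ and $\partial_\eps\Phi$ are continuous and $z$ ranges in a compact set, then the right derivative of $\max_z\Phi$ is the maximum of $\partial_\eps\Phi$ over the maximizers. The second is the minimax theorem \cite{Sion}: min and max commute for a separately affine and separately continuous function on a product of two compact convex sets.

If $p=1$, then $\max g_k=s_k(\pi)/4$, so that $J_1(k)=\frac1\pi\int_0^\pi1/k$. The statement then follows from the Cauchy-Schwarz inequality. From now on $q<\infty$.

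The admissible functions $1/k$ form a bounded, closed and convex subset of $L^2$. Their weak convergence implies the uniform convergence of $g_k$. Hence a minimizer exists. Put
\[
F(k,z):=\int_0^\pi g_k(x,z)^q\,dx,\qquad F(k):=\max_zF(k,z),
\]
and let $Z(k)$ be the set of maximizers. Then $F$ is a constant multiple of $J_p^q$.

We will also use the variables $S:=s_k(\pi)$, $t=t(x):=s_k(x)/S$ and $\kappa(t):=k(x)$. Since $dx=S\kappa\,dt$, profiles correspond bijectively to pairs $(S,\kappa)$ with $1\le\kappa\le\beta$ and $S\int_0^1\kappa=\pi$. With $\Gamma(t,\tau):=\min\{t,\tau\}-t\tau$, we have
\begin{equation}\label{tvar}
\int_0^\pi k=S\int_0^1\kappa^2,\quad F(k,z)=S^{q+1}\phi(t(z)),\quad
\phi(\tau):=\int_0^1\Gamma(t,\tau)^q\kappa(t)\,dt .
\end{equation}
The function $\phi$ is $C^1$ in $\oi01$, and a direct computation gives
\begin{equation}\label{Xi}
\Xi'=\frac{(q-1)\,\phi}{[\tau(1-\tau)]^q}-\kappa,\qquad\text{where}\quad
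\Xi:=\frac{\phi'}{q[\tau(1-\tau)]^{q-1}} .
\end{equation}

\emph{Step 1: monotonicity.} Let $M_z:=\chi_{\oi0z}-t(z)$. The derivative of $g_k(x,z)$ with respect to $1/k$, in a direction $v$, is $\int_0^\pi M_xM_zv$. Hence that of $F(k,z)$ is $\int_0^\pi\Theta_zv$, with
\[
\Theta_z(\xi):=qM_z(\xi)\int_0^\pi g_k(x,z)^{q-1}M_x(\xi)\,dx .
\]
If $z\in Z(k)$, then $\phi'(t(z))=0$, that is, $\int_0^\pi g_k(x,z)^{q-1}M_x(z)\,dx=0$. Subtracting, we find
\begin{equation}\label{Theta}
\Theta_z(\xi)=qM_z(\xi)\int_\xi^zg_k(x,z)^{q-1}dx\ \ge\ c|\xi-z|\qquad\forall z\in Z(k).
\end{equation}
For the inequality, note that $F(k)\ge c$ forces $t(z)(1-t(z))\ge c$. Thus $z$ stays away from $0$ and $\pi$, $|M_z|\ge c$, and $g_k(x,z)\ge c\min\{x,\pi-x\}$.

For $v\ge0$ one has $\int|\xi-z|v(\xi)\,d\xi\ge\|v\|_{L^1}^2/(4\|v\|_{L^\infty})$. If $k\le\tilde k$ are distinct profiles, Danskin's theorem along the segment joining them therefore gives
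\begin{equation}\label{mono}
J_p(k)-J_p(\tilde k)\ge c\,\|\tilde k-k\|_{L^1}^2/\|\tilde k-k\|_{L^\infty}.
\end{equation}
Suppose that $\delta:=\pi m-\int k>0$, and choose $\tilde k=k+\eps(\beta-k)$ with $\int\tilde k=\pi m$. Then $\eps\le\delta/(\pi(\beta-m))$, and \eqref{mono} yields
\begin{equation}\label{gain}
J_p(k)\ge j_p+c\Big(\pi m-\int_0^\pi k\Big)\qquad\text{for all admissible }k.
\end{equation}
Both \eqref{mono} and \eqref{gain} clearly hold also for $p=1$.

Fix a minimizer $k_*$, with variables $(S_*,\kappa_*)$. By \eqref{gain}, $\int k_*=\pi m$. Replacing $\kappa_*$ with $\frac12(\kappa_*(t)+\kappa_*(1-t))$ does not increase $F$, by \eqref{tvar}. It strictly decreases $\int k_*$ unless $\kappa_*$ is symmetric. So \eqref{gain} shows that $k_*$ is symmetric.

\emph{Step 2: optimality conditions.} For every $k\in\K$ with $\int k=\pi m$, Danskin's theorem gives $\max_{z\in Z(k_*)}\int\Theta_z(k_*-k)/k_*^2\ge0$. By the minimax theorem, there is a probability measure $\nu$ on $Z(k_*)$ such that, for all these $k$,
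\[
\int_0^\pi\frac{\Theta}{k_*^2}\,(k_*-k)\ge0,\qquad\Theta:=\int\Theta_z\,d\nu(z).
\]
Averaging $\nu$ with its reflection, we may take it symmetric. By the bathtub principle, there is $\lambda$ such that $k_*=\beta$ where $\Theta>\lambda k_*^2$, and $k_*=1$ where $\Theta<\lambda k_*^2$. Since $\Theta>0$ a.e.\ and $m<\beta$, we have $\lambda>0$. Therefore
\begin{equation}\label{kkt}
k_*=\Pi\big(\sqrt{\Theta/\lambda}\big).
\end{equation}
In particular $k_*$ is Lipschitz, and $k_*(x)$ minimizes $r\mapsto\Theta(x)/r+\lambda r$ on $[1,\beta]$.

Let $\tilde\nu$ be the image of $\nu$ in the variable $t$ of $k_*$. Consider the symmetric Lipschitz function $W(t):=\int\Gamma(t,\tau)^q\,d\tilde\nu(\tau)$. By \eqref{Theta}, $\Theta_z'=-k_*\,\partial_\xi\big(g_{k_*}(\xi,z)^q\big)$. Together with \eqref{kkt}, this gives
\[
\frac d{dx}\Big(\frac\Theta{k_*}+\lambda k_*\Big)=\frac{\Theta'}{k_*}=-\frac d{dx}\,S_*^qW(t(x))\quad\text{a.e.}
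\]
Hence $S_*^qW+\Theta/k_*+\lambda k_*$ is a constant, which we call $\mu$. Define
\[
H(w):=\min_{1\le r\le\beta}\{(w-\mu)r+\lambda r^2\},\qquad\text{so that}\quad
H'(w)=\Pi\Big(\frac{\mu-w}{2\lambda}\Big)
\]
is the unique minimizing $r$. For $w=S_*^qW$ the expression in braces is $r(\lambda r-\Theta/k_*-\lambda k_*)$. It is at least $-\Theta$, with equality at $r=k_*$. Thus
\begin{equation}\label{HH}
H(S_*^qW)=-\Theta,\qquad H'(S_*^qW)=\kappa_* .
\end{equation}

\emph{Step 3: $W\le W_0:=W(1/2)$.} The function $W$ vanishes at $0$ and $1$, and it is convex on every interval not meeting the support of $\tilde\nu$. So it attains its maximum at some $\tau\le1/2$ in this support. At $\tau$ the function $\phi$ is maximal and, by \eqref{HH}, $\kappa_*$ is minimal. In particular $\Xi(\tau)=0$ and $\Xi'(\tau)\le0$. If $\tau<1/2$, then \eqref{Xi} gives $\Xi'<0$ in $\oi\tau{1/2}$. This contradicts $\Xi(1/2)=0$, which holds by symmetry. Hence $\tau=1/2$, and $k_*$ is minimal at $\pi/2$.

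\emph{Step 4: uniqueness.} Let $k$ be any admissible profile, with its own variables $(S,\kappa)$. Averaging its function $\phi$ against $\tilde\nu$, we get $F(k)\ge S^{q+1}\int_0^1W\kappa$. Therefore
\begin{equation}\label{chain}
F(k)+\lambda\pi m-\mu\pi\ge S\!\int_0^1\!\big[(S^qW-\mu)\kappa+\lambda\kappa^2\big]
\ge S\!\int_0^1\!H(S^qW)=:L(S),
\end{equation}
with equalities for $k_*$. It suffices to show that $S_*$ is the only minimum point of $L$ in $\oi0\infty$. Indeed, any minimizer then has $S=S_*$ and $\kappa=H'(S_*^qW)=\kappa_*$.

By \eqref{HH}, $S_*L'(S_*)=-\int_0^\pi\Theta/k_*+qF(k_*)$. This vanishes by Euler's identity, because $F(k,z)$ is $q$-homogeneous in $1/k$. Next, put $\alpha:=S^q$ and $\varpi:=qW-tW'$. We have $\varpi\ge0$, since $\Gamma(t,\tau)/t$ is nonincreasing in $t$. From
\[
H(\alpha W)+q\alpha WH'(\alpha W)=\big(tH(\alpha W)\big)'+\alpha\varpi H'(\alpha W)
\]
and the symmetry of $W$, we obtain
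\[
L'(S)=\alpha\,G(\alpha),\qquad G(\alpha):=\frac{H(\alpha W_0)}\alpha+2\int_0^{1/2}\varpi\,H'(\alpha W)\,dt .
\]

Let $\alpha$ be any zero of $G$, and set $r_0:=H'(\alpha W_0)$. Then $H(\alpha W_0)\le0$, so the first term of $G$ has derivative at least $W_0r_0/\alpha$ at $\alpha$. If $\mu-\alpha W_0>2\lambda\beta$, the second term is constant near $\alpha$, by Step 3. Otherwise $\mu-\alpha W_0\le2\lambda r_0$. Since $H'(\alpha W)\ge r_0$ by Step 3, in this case
\[
2\alpha r_0\int_0^{1/2}\varpi\le-H(\alpha W_0)=(\mu-\alpha W_0)r_0-\lambda r_0^2\le\lambda r_0^2 .
\]
The Lipschitz constant of the second term is then at most $\frac{W_0}\lambda\int_0^{1/2}\varpi\le W_0r_0/(2\alpha)$. In both cases $G$ passes from negative to positive values at $\alpha$. As this happens at every zero, $G$ has only one zero. Hence $S_*$ is the strict global minimum point of $L$.

\emph{Step 5: explicit formulas.} If $Z(k_*)=\{\pi/2\}$, then $\Theta(\pi/2)=0$ and $k_*(\pi/2)=1$ by \eqref{kkt}. Now
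\[
\int_0^1\Gamma(t,\tau)^q\,dt=\frac{[\tau(1-\tau)]^q}{q+1},
\]
so the constant profile $m$ has $Z=\{\pi/2\}$ and cannot be optimal. Since $J_p(m)=1/m$, this proves (i).

The condition $p\ge1+d/2$ means $(q-1)\beta\le q+1$. In this case \eqref{Xi} gives $\Xi'<0$ for every $\kappa\not\equiv\beta$. Thus $Z(k)=\{\pi/2\}$ for all symmetric admissible $k$. If $q=1$, then $\Theta=\frac12|x-\frac\pi2|$ and (ii) follows from \eqref{kkt}. In general $W=W_0(2t)^q$ on $[0,1/2]$, and \eqref{HH} becomes $\kappa_*(t)=\kappa_A(2t)$, with
\begin{equation}\label{Amu}
\mu=S_*^qW_0+\lambda,\qquad A=S_*^qW_0/(2\lambda).
\end{equation}
The equation for $A$ in (iii) is the constraint $\int k_*=\pi m$.

Conversely, take any solution $A$ of that equation, and let $(S_*,\kappa_*)$ now denote the corresponding symmetric profile. Put $W:=\Gamma(\cdot,1/2)^q$ and define $\lambda,\mu$ by \eqref{Amu}. Then \eqref{chain} holds, with equalities for this profile. Moreover $\varpi=0$ on $\oi0{1/2}$, so $L'(S)=H(S^qW_0)$ is increasing and vanishes at $S_*$. The profile is therefore the minimizer.\qed

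\section{A Rod Model for Arbitrary Reinforcements}\label{s6}

In this section we only use that $a$ is measurable and $1\le a\le\beta$. Define the normalized energy form and the angle of twist by
\[
B(u,v):=\frac1{4\ell(1-\sigma)}\int_\Omega a\,Q(u,v),\qquad
\vartheta_v(x):=\frac{v(x,\ell)-v(x,-\ell)}{2\ell}.
\]
Divide $\oi0\pi$ into $N=\lfloor\pi/\ell\rfloor$ intervals $I_i=\oi{x_{i-1}}{x_i}$ of equal length $h\in[\ell,2\ell]$, and put $\Omega_i:=I_i\times\oi{-\ell}\ell$. We write $\|v\|^2:=B(v,v)$, and $\|v\|_i^2$ for the contribution of $\Omega_i$ to it. Since $\vartheta_v'=\overline{v_{xy}}$ and $Q(v,v)\ge(1-\sigma)|\nabla^2v|^2$, we have
\begin{equation}\label{norms}
\int_{I_i}(\vartheta_v')^2\le\|v\|_i^2,\qquad
c\ell\,\|v\|_i^2\le\int_{\Omega_i}|\nabla^2v|^2\le C\ell\,\|v\|_i^2 .
\end{equation}
By the Poincar\'e and Sobolev inequalities and scaling, there is an affine function $P_iv$ such that
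\begin{equation}\label{poinc}
\|v-P_iv\|_{L^\infty(\Omega_i)}+\|\nabla(v-P_iv)\|_{L^2(\Omega_i)}\le C\ell\,\|\nabla^2v\|_{L^2(\Omega_i)}.
\end{equation}
Let $\zeta_i(x)$ be smooth, equal to $0$ for $x\le x_{i-1}$ and to $1$ for $x\ge x_i$, with $|\zeta_i^{(n)}|\le C\ell^{-n}$ for $n\le2$. Then \eqref{poinc} gives
\begin{equation}\label{cut}
\|\zeta_i(v-P_iv)\|_i\le C\|v\|_i .
\end{equation}

Let $V$ be the space of the $H^2$ functions whose traces on the two short edges are affine in $y$. Modulo affine functions, $(V,B)$ is a Hilbert space. For a twisting moment $M\in L^2(\oi0\pi)$, define $U_M\in V$, up to an affine function, by
\[
B(U_M,v)=\int_0^\pi M\vartheta_v'\qquad\forall v\in V .
\]
By \eqref{norms}, $\|U_M\|\le\|M\|_{L^2}$. Finally, set
\[
[M,\widetilde M]:=B(U_M,U_{\widetilde M}),\qquad\psi:=U_1,\qquad s(x):=\int_0^x\vartheta_\psi' ,
\]
so that $[1,M]=\int_0^\pi Ms'$. The next lemma shows that the form $[\cdot,\cdot]$ is almost local.

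\begin{lemma}\label{SV}
There are $\gamma\in\oi01$ and $C,C_0>0$, depending only on $\sigma$ and $d$, such that
\begin{equation}\label{decay}
\|U_M\|_i\le C\sum_j\gamma^{|i-j|}\|M\|_{L^2(I_j)}.
\end{equation}
Moreover, for every step function $\varphi$ and every bounded $M$,
\begin{equation}\label{comm}
\Big|[\varphi,M]-\int_0^\pi\varphi Ms'\Big|\le C_0\,\ell\,\|M\|_{L^\infty}\Var\varphi ,
\end{equation}
where $\Var$ denotes the total variation in $\oi0\pi$.
\end{lemma}

\begin{proof}
By linearity, it suffices to prove \eqref{decay} when $M$ is supported in $I_j$. For $i>j$, the function $v=\zeta_i(U_M-P_iU_M)$ belongs to $V$ and vanishes on $\Omega_j$. Hence $B(U_M,v)=0$. To the right of $\Omega_i$ we have $\nabla^2v=\nabla^2U_M$. With $e_i:=\sum_{n\ge i}\|U_M\|_n^2$, we deduce from \eqref{cut} that $e_{i+1}\le C(e_i-e_{i+1})$. Thus $e_{i+1}\le\frac C{C+1}e_i$. The case $i<j$ is symmetric, and \eqref{decay} follows.

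Let $|M|,|\widetilde M|\le1$, with $M$ supported in $[0,z]$ and $\widetilde M$ in $[z,\pi]$. If $z\in\overline{I_j}$, then \eqref{decay} gives
\begin{equation}\label{side}
\|U_{\widetilde M}\|_i\le C\sqrt\ell\,\gamma^{j-i}\quad(i\le j),\qquad
\|U_M\|_i\le C\sqrt\ell\,\gamma^{i-j}\quad(i\ge j).
\end{equation}
By \eqref{norms}, $|[M,\widetilde M]|\le\sum_{i\le j}\sqrt h\,\|U_{\widetilde M}\|_i\le C\ell$.

The difference in \eqref{comm} is $[\varphi,M]-[1,\varphi M]$. It is linear in $\varphi$ and vanishes for constant $\varphi$, so we may take $\varphi=\chi_{\oi0z}$. It then equals $[\varphi,(1-\varphi)M]-[1-\varphi,\varphi M]$, and the last estimate applies to both terms.
\end{proof}

Let $w_z\in H^2_*(\Omega)$ be defined by $B(w_z,v)=\vartheta_v(z)$ for all $v\in H^2_*(\Omega)$. Testing \eqref{state} with $w_z$, we get
\begin{equation}\label{dual}
\GG_{f,D}(z)=\frac{\langle f,w_z\rangle}{2(1-\sigma)} .
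\end{equation}
One would like to regard $1/s'$ as the torsional stiffness of a rod, but we have no pointwise control on $s'$, not even on its sign. We therefore replace $s$ with a taut string.

\begin{proposition}\label{rod}
For every measurable $D\subset\Omega$ there is a step function $k_D\in\K$ with the following properties.
\begin{itemize}
\item[(a)] $|s-s_{k_D}|\le C\ell$ on $[0,\pi]$.
\item[(b)] $\displaystyle \ell\Var k_D+\|xy-U_{k_D}\|^2\le\delta_D:=\int_0^\pi(\bar a_D-k_D)$.
\item[(c)] $\displaystyle\int_I\frac1{k_D}\ge2\theta|I|-\theta^2\int_I\bar a_D-C\ell$ for all intervals $I\subset\oi0\pi$ and $\theta\in[0,1]$.
\item[(d)] For all $z\in[0,\pi]$ and $(x,y)\in\overline\Omega$,
\[
|w_z(x,y)-\bar w_z(x)-y\,g_{k_D}(x,z)|\le C\ell^2,\qquad|\bar w_z(x)|\le C .
\]
\item[(e)] With $M_z:=\chi_{\oi0z}-s(z)/s(\pi)$, the matrix field $Y_z:=\nabla^2w_z-M_z\nabla^2\psi$ satisfies $\int_\Omega(|Y_z|+|Y_z|^2)\le C\ell^2$.
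\end{itemize}
\end{proposition}

\begin{proof}
Let $E$ be a union of intervals $I_i$, and let $n:=\Var\chi_E$. We claim that
\begin{equation}\label{two}
2\theta|E|-\theta^2\int_E\bar a-C_1n\ell\ \le\ \int_Es'\ \le\ |E|+C_1n\ell\qquad\forall\theta\in[0,1].
\end{equation}
By \eqref{comm}, it suffices to prove this with $[\chi_E,\chi_E]$ in the middle. The upper bound is then $\|U_{\chi_E}\|^2\le|E|$. For the lower bound, let $\tau$ be obtained from $\theta\chi_E$ by linear interpolation on the $n$ intervals of length $h$ centered at the jumps. The function $v=y\int_0^x\tau$ belongs to $V$, and
\[
[\chi_E,\chi_E]\ge2\int_E\tau-\|v\|^2\ge2\int_E\tau-\int_0^\pi\bar a\,\tau^2-C\ell^2\int_0^\pi(\tau')^2 .
\]
This proves \eqref{two}.

Put $K:=C_1+C_0\beta+1$. Consider the continuous functions $\tilde s$, affine on each $I_i$, such that
\[
\tilde s(0)=0,\qquad\tilde s(\pi)=s(\pi),\qquad|\tilde s(x_i)-s(x_i)|\le K\ell\quad\forall i .
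\]
Among them, take the one minimizing $\int_0^\pi(\tilde s')^2$. If its slope increases at $x_i$, then $\tilde s(x_i)=s(x_i)+K\ell$, since otherwise raising $\tilde s(x_i)$ would lower the integral. If its slope decreases, then $\tilde s(x_i)=s(x_i)-K\ell$. For monotone $\Phi$, a summation by parts therefore gives
\begin{equation}\label{taut}
\int_0^\pi\Phi(\tilde s')\,(s'-\tilde s')=\pm K\ell\Var\Phi(\tilde s').
\end{equation}
The sign is $+$ if $\Phi$ is nondecreasing and $-$ if it is nonincreasing.

For $E=\{\tilde s'>1\}$, \eqref{taut} and \eqref{two} give $\int_E\tilde s'\le|E|$, so $E$ is empty. For $E=\{\tilde s'<1/\beta\}$ and $\theta=1/\beta$, they give $\int_E\tilde s'\ge|E|/\beta$, so this set is empty too. Hence $k=k_D:=1/\tilde s'$ belongs to $\K$, and $s_k=\tilde s$. By \eqref{decay}, $\int_{I_i}|s'|\le\sqrt h\,\|\psi\|_i\le C\ell$, and (a) follows. Item (c) follows from (a) and \eqref{two}, after moving the endpoints of $I$ to the grid.

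Next, use \eqref{comm}, then \eqref{taut} with $\Phi(r)=r^{-2}$, and then $\Var k^2\ge2\Var k$:
\[
[k,k]\le\int_0^\pi k-K\ell\Var k^2+C_0\beta\ell\Var k\le\int_0^\pi k-\ell\Var k .
\]
Since $\|xy-U_k\|^2=\int_0^\pi\bar a-2\int_0^\pi k+[k,k]$, this proves (b).

We have $s(\pi)\ge\pi/\beta$ and $|s|\le C$, so $|M_z|\le C$. Also $[1,M_z]=0$, which means that $U_{M_z}$ has the same slope on the two short edges. After subtracting an affine function, it belongs to $H^2_*(\Omega)$. On this space $\int_0^\pi M_z\vartheta_v'=\vartheta_v(z)$, and therefore $w_z=U_{M_z}$. By \eqref{comm} and (a),
\begin{equation}\label{twist}
\vartheta_{w_z}(x)=[\chi_{\oi0x},M_z]=\int_0^xM_zs'+O(\ell)=g_k(x,z)+O(\ell).
\end{equation}
By \eqref{decay}, $\|w_z\|_i\le C\sqrt\ell$. Hence $|w_z-P_iw_z|\le C\ell^2$ on $\Omega_i$, by \eqref{norms} and \eqref{poinc}. Every affine function satisfies $P=\bar P+y\vartheta_P$, so $w_z=\bar w_z+y\vartheta_{w_z}+O(\ell^2)$. Moreover, $\bar w_z$ vanishes at $0$ and $\pi$, and $\|\bar w_z''\|_{L^2}\le C\|w_z\|\le C$. This proves (d).

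Finally, $Y_z=-\nabla^2U_{\chi_{\oi z\pi}}$ for $x<z$, and $Y_z=\nabla^2U_{\chi_{\oi0z}}$ for $x>z$. If $z\in\overline{I_j}$, then \eqref{side} gives $\|Y_z\|_{L^2(\Omega_i)}\le C\ell\gamma^{|i-j|}$. Since $|\Omega_i|\le4\ell^2$, summing over $i$ proves (e).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s7}

\emph{Step 1: edge reinforcements.} Let $k\in\K$ be $k_p^*$ or a constant, and let $D=\{\ell-|y|<\ell(k(x)-1)/d\}$. Then $\bar a=k$. The function
\[
R(x,y):=\int_{-\ell}^y\Big(\frac{a(x,y')}{k(x)}-1\Big)\,dy'
\]
is Lipschitz, it vanishes for $y=\pm\ell$, and $|R_x|\le C\ell\|k'\|_{L^\infty}$. For smooth $v\in V$ we have $v_{yy}=0$ on the short edges, so two integrations by parts give $\int_\Omega R_yv_{xy}=\int_\Omega R_xv_{yy}$. By density, this holds for all $v\in V$.

The function $\Psi:=y\,s_k(x)\in V$ satisfies $\Psi_{xy}=1/k$, $\Psi_{yy}=0$ and $|\Psi_{xx}|\le\ell\|k'\|_{L^\infty}$. Hence, for all $v\in V$,
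\[
|B(\Psi-\psi,v)|\le\frac1{2\ell}\Big|\int_\Omega R_yv_{xy}\Big|+C\ell\|k'\|_{L^\infty}\|v\|\le C\ell\|k'\|_{L^\infty}\|v\| .
\]
Thus $\|\Psi-\psi\|\le C\ell\|k'\|_{L^\infty}$. By \eqref{norms} and Proposition~\ref{rod}(a), $|s_{k_D}-s_k|\le C\ell$, so that
\begin{equation}\label{edge}
J_p(k_D)=J_p(k)+O(\ell).
\end{equation}
If $k$ is constant, then $\psi=xy/k$ exactly.

\emph{Step 2: the class $\F_p$.} By \eqref{dual}, $2(1-\sigma)\GG_D^\infty=\sup_z\|w_z\|_{L^q(\Omega)}$. The norm of $w_z$ is at least that of its odd part in $y$, which is $y\,g_{k_D}(x,z)+O(\ell^2)$ by Proposition~\ref{rod}(d). Therefore
\[
2(1-\sigma)\,\GG^\infty_D\ge\|y\|_{L^q(\oi{-\ell}\ell)}\Big(\max_z\|g_{k_D}(\cdot,z)\|_{L^q}+O(\ell)\Big).
\]
If $D$ is symmetric in $y$, then $w_z$ is odd and equality holds. Proposition~\ref{rod}(b) forces $k_\emptyset\equiv1$, and $\max_z\|g_1(\cdot,z)\|_{L^q}=\frac\pi4(\frac\pi{q+1})^{1/q}$. We obtain \eqref{free} and
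\begin{equation}\label{lower}
\RR(D)\ge J_p(k_D)-C\ell\qquad\text{for all measurable }D.
\end{equation}
The case of equality and \eqref{edge} give
\begin{equation}\label{upper}
\RR(D_p^*)=j_p+O(\ell),\qquad\RR(D_1^*)=1/m+O(\ell).
\end{equation}

\emph{Step 3: the class $\F_*$.} Let $B_0$ be the form $B$ with $a\equiv1$. By \eqref{dual},
\[
\GG_D^\infty=\sqrt{\ell/(1-\sigma)}\ \sup_zB_0(w_z,w_z)^{1/2}.
\]
We have $B_0(w_z,w_z)\ge\int_0^\pi(\vartheta_{w_z}')^2\ge\frac4\pi\vartheta_{w_z}(z)^2$. Since $\max_zg_{k_D}(z,z)=\frac\pi4J_1(k_D)$, \eqref{twist} gives
\[
\sup_zB_0(w_z,w_z)^{1/2}\ge\frac{\sqrt\pi}2J_1(k_D)-C\ell .
\]
For the sets of Step 1 with constant $k$, Proposition~\ref{rod}(e) gives
\[
B_0(w_z,w_z)=\frac1{k^2}\int_0^\pi M_z^2+O(\ell)=\frac{z(\pi-z)}{\pi k^2}+O(\ell).
\]
Taking $k=1$ and $k=m$, we obtain \eqref{free}, \eqref{lower} and \eqref{upper} for $\F_*$.

\emph{Step 4: conclusion.} For $D\in\D$, Proposition~\ref{rod}(b) gives $\pi m-\int k_D\ge\delta_D\ge0$. By \eqref{lower} and \eqref{gain},
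\begin{equation}\label{defect}
\RR(D)\ge j_p+c\,\delta_D-C\ell .
\end{equation}
Together with \eqref{upper}, this proves the two bounds of the theorem.

Now let $\ell_n\to0$ and let $D_n$ be admissible. Along a subsequence, $\bar a_{D_n}\rightharpoonup^*\hat a$ and $1/k_{D_n}\rightharpoonup^*1/\hat k$, with $\hat a,\hat k\in\K$ and $\int\hat a\le\pi m$. Passing to the limit in Proposition~\ref{rod}(c), we find $1/\hat k\ge2\theta-\theta^2\hat a$ for all $\theta\in[0,1]$, at almost every point. Choosing $\theta=1/\hat a$ and using \eqref{lower}, we get
\begin{equation}\label{limit}
\hat k\le\hat a,\qquad\liminf_n\RR(D_n)\ge J_p(\hat k).
\end{equation}
If $\RR(D_n)\to j_p$, then $\hat k=k_p^*$ by Theorem~\ref{t1d}. Since $\int k_p^*=\pi m$, also $\hat a=k_p^*$. The limit does not depend on the subsequence, so the whole sequence converges.\qed

\section{Proofs of the Results on Trusses}\label{s8}

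\begin{proof}[Proof of Theorem \ref{rigid}]
Put $P:=1+\Per D$ and $\omega:=\omega(D)\le1$. By \eqref{defect}, it suffices to show that
\begin{equation}\label{omega}
\omega^3\le CP^2(\delta_D+\ell).
\end{equation}
We may assume $\omega>0$. Proposition~\ref{rod}(b) gives
\begin{equation}\label{test}
\Big|\frac1{2\ell}\int_\Omega(a-k_D)v_{xy}\Big|=|B(xy-U_{k_D},v)|\le\sqrt{\delta_D}\,\|v\|\qquad\forall v\in V.
\end{equation}

Fix $0<r\le\ell$ and $0<\eps\le1$. Let $e(x,y):=\chi_D(x+r,y)-\chi_D(x,y)$ on $\oi\ell{\pi-2\ell}\times\oi{-\ell}\ell$, and $e:=0$ elsewhere in $\R^2$. Its total variation is at most $CP$. Its mollification $\varphi$ at radius $\eps\ell$ vanishes unless $0\le x\le\pi-\ell$, and it satisfies
\[
|\varphi|\le1,\quad\|\varphi-e\|_{L^1}\le C\eps\ell P,\quad
\|\nabla\varphi\|_{L^2}^2\le\|\nabla\varphi\|_{L^\infty}\|\nabla\varphi\|_{L^1}\le\frac{CP}{\eps\ell}.
\]
The function $v(x,y):=-\int_{x-r}^x\int_0^y\varphi(x',y')\,dy'dx'$ belongs to $H^2_*(\Omega)$, and
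\[
v_{xy}=\varphi(x-r,y)-\varphi(x,y),\qquad
\|v\|^2\le\frac C\ell\big(\|\varphi\|_{L^2}^2+\ell^2\|\nabla\varphi\|_{L^2}^2\big)\le\frac{CP}\eps .
\]
Moving the translation onto $a$ and $k_D$, and using $e^2=|e|$, we find
\[
\frac1{2\ell}\int_\Omega a\,v_{xy}\ge\frac d{2\ell}\big(\|e\|_{L^1}-\|\varphi-e\|_{L^1}\big),\qquad
\Big|\frac1{2\ell}\int_\Omega k_Dv_{xy}\Big|\le\ell\Var k_D\le\delta_D .
\]
We insert this in \eqref{test} and take the supremum over $r$. For some $C_2\ge1$,
\[
\omega\le C_2\Big(\ell+\eps P+\delta_D+\sqrt{\delta_DP/\eps}\Big).
\]
The choice $\eps=\omega/(2C_2P)$ gives $\omega\le C(\ell+\delta_D+P\sqrt{\delta_D/\omega})$, which implies \eqref{omega}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{periodic}]
The limit for $D_1^*$ is in \eqref{upper}. Take a sequence realizing the lower limit. Since $\bar a_{E_\ell}\rightharpoonup^*m$, by \eqref{limit} this lower limit is at least $J_p(\hat k)$ for some $\hat k\le m$. If $\hat k\not\equiv m$, then $J_p(\hat k)>1/m$ by \eqref{mono}, as required.

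If $\hat k\equiv m$, then $\int k_{E_\ell}\ge\pi^2/\int k_{E_\ell}^{-1}\to\pi m$, so that $\delta_{E_\ell}\to0$. But $\Per E_\ell$ is bounded. Moreover, $\omega(E_\ell)$ is bounded away from zero, because $E$ is not invariant under all horizontal translations. This contradicts \eqref{omega}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ribs}]
By Proposition~\ref{rod}(d), $|w_z|\le C$ and the odd part of $w_z$ is $O(\ell)$. With \eqref{dual} and \eqref{free}, this proves the two statements on general $D$. The bound $\RR(D^\eta)\ge c/\ell$ follows from \eqref{weight} and \eqref{free}, by taking the constant force $|\Omega|^{-1/p}$. It remains to prove \eqref{weight}. Put $\eps:=\sqrt{\eta/\ell}+\sqrt\ell$.

For $D=D^\eta$, the stiffness $a$ is an $\eta$-periodic function of $x+y$. Its mean is $m$, and the mean of $1/a-1/m$ is $b$. Let
\[
\Psi:=\frac{xy}m+\zeta(x+y),\qquad\text{where}\quad\zeta''=\frac{1-\sigma}2\Big(\frac1a-\frac1m\Big).
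\]
A direct computation gives, for every $v\in H^2(\Omega)$,
\begin{equation}\label{lam}
\frac{a\,Q(\Psi,v)}{2(1-\sigma)}=v_{xy}+\frac{1+\sigma}4\Big(1-\frac am\Big)(\partial_x-\partial_y)^2v .
\end{equation}
Let $r$ be a periodic primitive of $1-a/m$ with $|r|\le C\eta$, and put
\[
\tilde r(x,y):=r(x+y)\min\{1,\operatorname{dist}((x,y),\partial\Omega)/\eta\},\qquad\varphi:=v_x-v_y .
\]
Since $\tilde r$ vanishes on $\partial\Omega$, we have $\int_\Omega(\varphi_x\tilde r_y-\varphi_y\tilde r_x)=0$. Moreover $|\nabla\tilde r|\le C$, and $\tilde r_x=\tilde r_y=1-a/m$ outside a set of area at most $C\eta$. Hence the last term in \eqref{lam} has integral $O(\sqrt\eta)\|\nabla^2v\|_{L^2}$. By \eqref{norms},
\[
|B(\Psi-\psi,v)|\le C\sqrt{\eta/\ell}\,\|v\|\qquad\forall v\in V.
\]
Replace $\Psi$ with $P_1\Psi+\zeta_1(\Psi-P_1\Psi)$ on $\Omega_1$, and with $\Psi-\zeta_N(\Psi-P_N\Psi)$ on $\Omega_N$. We get a function $\widetilde\Psi\in V$. As $\nabla^2\Psi$ is bounded, \eqref{cut} gives $\|\widetilde\Psi-\Psi\|\le C\sqrt\ell$. Testing with $v=\widetilde\Psi-\psi$, we conclude that $\|\Psi-\psi\|\le C\eps$.

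Averaging $\Psi_{xy}$ over the periods, we find $s(z)=\big(\frac1m+\frac{1-\sigma}2b\big)z+O(\eps)$. Thus $M_z=\chi_{\oi0z}-z/\pi+O(\eps)$. By \eqref{dual}, two integrations by parts, and Proposition~\ref{rod}(e),
\begin{align*}
\GG_{1,D^\eta}(z)&=-\frac1{4(1-\sigma)}\int_\Omega x(\pi-x)\,(w_z)_{xx}\\
&=-\frac1{4(1-\sigma)}\int_\Omega x(\pi-x)M_z(x)\,\zeta''(x+y)+O(\ell\eps)\\
&=-\frac{b\ell}4\int_0^\pi x(\pi-x)\Big(\chi_{\oi0z}-\frac z\pi\Big)dx+O(\ell\eps).
\end{align*}
In the last step $\zeta''$ was replaced with its mean. This costs $O(\ell\eta)$, because $x(\pi-x)M_z$ has bounded variation. The last integral equals $-\frac16z(\pi-z)(\pi-2z)$, and \eqref{weight} follows.
\end{proof}

\section{Conclusions, Perspectives and Open Problems}\label{s9}

For narrow stiffened plates, the minimaxmax problem has an asymptotic solution with no microstructure. The amount of material along the span is dictated by the class of forces: it is uniform against $L^1$ forces, and it grows towards the supports against bounded forces. Among fixed periodic trusses, transverse and oblique members always cost a definite factor. Fine diagonal ribs, all with the same orientation, can be far worse than no reinforcement at all.

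These results are asymptotic. We have not computed the constants, so we give no certified error for a specific width such as $\ell=\pi/150$. We also do not know whether $\GG^\infty$ is attained by a set for fixed $\ell$.

The position of the material across the width is not determined at leading order. Indeed, Section~\ref{s7} applies without change to the central spine $\{|y|<\ell(k_p^*(x)-1)/d\}$. Choosing between edges and spine requires the next term of the expansion.

Finally, Theorem~\ref{ribs} gives the exact order of $\sup_{D\in\D}\RR(D)$ for $L^p$ forces, but not its leading coefficient. To find it, one would need sharp bounds on the coupling between bending and torsion in two-phase plates.

\end{document}
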